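# Beating exhaustive search for minimal EMPs in directed acyclic networks is at least as hard as beating it for satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimal Excitation and Measurement Pattern (EMP) makes a dynamical network identifiable with the fewest excitations and measurements. A network with $p$ internal nodes has $3^p$ candidate EMPs, and we ask whether one can do substantially better than trying them all. For Directed Acyclic Graphs (DAGs) with three layers, we show that the optimal base of the running time of randomized algorithms, as an exponential in $p$, is exactly $3^\sigma$. Here $2^\sigma$ is the optimal base for a matrix-rank version of satisfiability. The same formula holds for arbitrary networks under generic local identifiability. The base 3 therefore cannot be improved unless satisfiability of CNF formulas of unrestricted clause width can be decided with a base below 2. A base below 3 in the total number of nodes would likewise give a base below 2 for branching programs with $N$ variables and size $N^{2-\delta}$. Without any hypothesis, we show that every nonempty monotone family of candidates is the family of valid candidates of some three-layer DAG.

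## 1 Introduction

A dynamical network consists of signals interconnected by transfer functions, called modules. When the topology is known, the possibility of recovering the modules from data depends on which nodes are excited and which are measured. Following [1], this question was first studied with all nodes excited or all nodes measured [2,3,4]. The general case was introduced in [5]. A selection of nodes that guarantees identifiability is called a valid EMP, and a valid EMP with the fewest signals is called minimal.

The valid EMPs are known for trees [5], loops [6] and Parallel Paths Networks (PPNs) [7]. The nodes that must always be excited, or always be measured, were determined in [8]. For general DAGs, valid EMPs can be obtained from a covering by disjoint trees [9], or from the recent decomposition into Induced Trees (ITs) and PPNs of Mapurunga, Gevers and Bazanella [10]. Neither method guarantees minimality. The authors of [10] suggest that nothing short of exhaustive search can do so.

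This paper examines that suggestion. NP-hardness would not settle it, because many NP-hard problems can be solved far faster than by enumeration. What matters is the base of the exponential. Each of the $p$ internal nodes is excited, measured or both, so enumeration has base 3.

Questions of this kind used to be treated with the Strong Exponential Time Hypothesis (SETH) for formulas of fixed clause width [11,12]. That hypothesis has been refuted by the subexponential algorithms announced in [13], and we do not use it. Our results are unconditional reductions and constructions.

1. **The exact base in terms of internal nodes (Theorem 5.1).** For randomized algorithms on three-layer DAGs, the optimal base is $3^\sigma$, where $2^\sigma$ is the optimal base for a problem that we call Rank-SAT. The same holds for all networks under generic local identifiability. Rank-SAT contains satisfiability for unrestricted clause width. Hence the base 3 is optimal under the hypothesis called Weak SETH in [14], which is not known to be refuted.
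2. **The total number of nodes (Theorem 5.2).** An algorithm with running time $O((3-\varepsilon)^n)$ on $n$-node DAGs would beat enumeration exponentially for the satisfiability of branching programs of size $N^{2-\delta}$, for every $\delta>0$.
3. **The limits of structural conditions (Theorems 3.1 and 5.3).** Every nonempty monotone family of candidates is realized by a DAG. On some DAGs, a proof of minimality by failed validity tests needs $(3-\varepsilon)^n$ tests.

The lower bounds apply to the notion of generic identifiability used in [10]. Beyond three layers, the matching upper bound is claimed only for the local notion of [15]. The two notions differ for general networks [16].

Our method reverses that of [10]: we assemble ITs and PPNs into a DAG whose identifiability equations form a prescribed linear system. Several ingredients have precedents. The encoding of groups of Boolean variables by words of constant weight comes from the treatment of Hitting Set in [12]. Unknown edges are used to absorb unwanted input-output equations in [16], and the same effect underlies [8]. Identifiability is also a linear problem for the separable networks of [17]. Linear systems controlled by Boolean variables go back to [18,19]. The new steps are the constructions of Sections 3 and 4. They realize any integer linear system with four additional internal nodes, and the zero pattern of a system of size $R$ with $O(\sqrt R\log R)$ additional nodes in total, provided its dependence on the EMP is evenly spread.

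Section 2 gives the definitions. Section 3 presents the building blocks, and Section 4 embeds linear systems into DAGs. The main results are proved in Section 5. Section 6 contains a small example and Section 7 concludes.

## 2 Definitions, Notations and Preliminaries

We consider networks
$$w(t)=G(z)w(t)+Br(t),\qquad y(t)=Cw(t),$$
on a known digraph $\mathcal G(\mathcal V,\mathcal E)$ with $n$ nodes, none of them isolated. The edge $(i,j)$ carries the unknown proper rational module $G_{ji}$, the diagonal of $G$ is zero, and $T=(I-G)^{-1}$ is proper and stable. The matrices $B$ and $C$ select the excited nodes $\mathcal B$ and the measured nodes $\mathcal C$. The matrix $M=CTB$ is assumed known. Sources and sinks are called *terminals*. The other nodes are *internal*; they form the set $\mathcal I$, and $p=|\mathcal I|$.

**Definition 1.** The network is *identifiable at* $G$ if no other network matrix consistent with $\mathcal G$ has the same $M$. The EMP $(\mathcal B,\mathcal C)$ is *valid* if this holds for almost all $G$. It is *locally valid* if the network is generically locally identifiable in the sense of [15], where $G$ is compared only with nearby matrices. A valid EMP is *minimal* if its cardinality $|\mathcal B|+|\mathcal C|$ takes the least possible value $\nu^*$.

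As usual, the modules are parametrized independently by the coefficients of their numerators and denominators. A nonzero polynomial in the modules is then nonzero for almost all parameters.

**Proposition 2.1** [5]. *In a valid EMP, all sources are excited, all sinks are measured, and $\mathcal B\cup\mathcal C=\mathcal V$.*

The same holds for locally valid EMPs, since at an offending node the adjacent modules can be rescaled continuously without changing $M$.

Measuring a source or exciting a sink gives no information. We may therefore restrict attention to EMPs described by a *pattern* $x\in\{\mathsf e,\mathsf m,\mathsf b\}^{\mathcal I}$, where the letters mean excited only, measured only, and both. If $|x|$ is the number of letters $\mathsf b$, the cardinality is $n+|x|$. We order patterns coordinatewise by $\mathsf e<\mathsf b$ and $\mathsf m<\mathsf b$. The valid patterns form a *monotone* family: if $x$ is valid and $x\le y$, then $y$ is valid.

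**Proposition 2.2** [15, Corollary 4.1]. *An EMP is locally valid if and only if, for almost all complex values of the modules, the only matrix $\Delta$ consistent with $\mathcal G$ that satisfies $CT\Delta TB=0$ is $\Delta=0$.*

We now introduce the problem with which EMP synthesis will be compared.

**Definition 2.** An instance of **Rank-SAT** is a list of integer matrices $A_0,\dots,A_N$ of equal dimensions. The question is whether $A(u)=A_0+\sum_iu_iA_i$ has full column rank for some $u\in\{0,1\}^N$.

**Definition 3.** The *optimal base* of a problem with respect to a parameter $k$ is the infimum of all $\gamma\ge1$ such that a bounded-error randomized algorithm solves it in time $\gamma^k$ times a polynomial in the input length. We write $2^\sigma$ for the optimal base of Rank-SAT with respect to $N$.

Enumeration gives $\sigma\le1$. **Weak SETH** [14] states that, for every $\varepsilon>0$, no algorithm decides the satisfiability of formulas $F$ in conjunctive normal form (CNF), with $N$ variables and unrestricted clause width, in time $(2-\varepsilon)^N|F|^{O(1)}$. Its randomized version excludes bounded-error algorithms as well.

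**Lemma 2.1.** *Consider a homogeneous linear system whose coefficients are integer polynomials in $u$, given as sums of monomials. Deciding whether it has only the zero solution for some $u\in\{0,1\}^N$ reduces in polynomial time to Rank-SAT with the same $N$. So does CNF satisfiability.*

**Proof.** Repeatedly replace a product $u_i\xi$, where $\xi$ is an unknown, by a new unknown $\xi'$, and add the equation $\xi'-u_i\xi=0$. This makes all coefficients affine in $u$ and preserves the dimension of the solution space.

For a formula with $L$ clauses, let $\ell_j(u)$ be the number of true literals in clause $j$. The system $\xi_j=\ell_j(u)\xi_{j-1}$ for $1\le j\le L$, together with $\xi_L=0$, has only the zero solution exactly when every $\ell_j(u)$ is nonzero. ∎

## 3 Three-layer networks and their valid EMPs

A *three-layer DAG* is a DAG with no edge between two internal nodes. It is convenient to describe such a DAG by the source-to-sink edges that are absent.

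**Definition 4.** A *design* consists of sources, internal nodes and sinks, of edges from sources to internal nodes and from internal nodes to sinks, and of a set of source-sink pairs called *open*. Its DAG is obtained by adding a direct edge $(s,t)$ for every source-sink pair that is not open.

We form the DAG only when every internal node has an incoming and an outgoing edge. Given a pattern $x$, the *system of the design* has one unknown $\Delta_{ji}$ for each edge $(i,j)$ of the design, and the equations
$$\Delta_{vs}=0\ \text{ if $v$ is measured},\qquad \Delta_{tv}=0\ \text{ if $v$ is excited},\tag{1}$$
$$\sum_{v:\ s\to v\to t}\bigl(G_{tv}\Delta_{vs}+\Delta_{tv}G_{vs}\bigr)=0\quad\text{for every open pair }(s,t).\tag{2}$$

**Lemma 3.1.** *A three-layer DAG with pattern $x$ is identifiable at $G$ if and only if (1)–(2) has only the zero solution over $\mathbb R(z)$. A pattern of such a DAG is valid if and only if it is locally valid.*

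**Proof.** The entries of $M$ that depend on the modules are $G_{vs}$ for measured $v$, $G_{tv}$ for excited $v$, and $G_{ts}+\sum_vG_{tv}G_{vs}$ for all source-sink pairs.

Replace $G$ by $G+\Delta$. The first two groups are unchanged exactly when (1) holds. In that case every product $\Delta_{tv}\Delta_{vs}$ vanishes, because $v$ is excited or measured. The entry of the pair $(s,t)$ then changes by $\Delta_{ts}$ plus the left side of (2). For an open pair $\Delta_{ts}=0$, which gives (2). For any other pair, exactly one value of $\Delta_{ts}$ cancels the change.

Thus the perturbations that preserve $M$ correspond linearly to the solutions of (1)–(2). A nonzero perturbation can be made proper and stable by multiplying it by a scalar rational function. This proves the first claim.

The same equations describe the kernel of the derivative $\Delta\mapsto CT\Delta TB$. By Proposition 2.2, both kinds of validity therefore mean that (1)–(2) has full column rank when the modules are indeterminates. ∎

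We say that a design *accepts* $x$ if its system has only the zero solution for every choice of nonzero modules. It *rejects* $x$ if there is a nonzero solution for every such choice. Accepted patterns are valid and rejected patterns are not.

The two structures of [10] play different roles in (2). Suppose that an open pair is joined by a single path, which then belongs to the IT of its source. Equations (1)–(2) force both unknowns on that path to vanish, and we say that its two edges are *fixed*. An open pair joined by several paths spans a PPN, and gives a linear relation between these paths.

The next lemma gives two ways of combining designs.

**Lemma 3.2.**

*(i) Take the union of designs that may share internal nodes but have disjoint terminals. Its system is the direct sum of their systems. It accepts a pattern if all parts accept it, and rejects it if one part does.*

*(ii) Take $J$ copies, on disjoint sets of internal nodes, of a design with $h$ terminals. Their terminals can be merged into at most $h\lceil\sqrt J\rceil$ terminals without changing the system.*

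**Proof.** In both cases the open pairs are those inherited from the parts. In (i), each edge belongs to one part, and so do all paths between an open pair.

For (ii), place the copies in distinct cells of a square array of side $\lceil\sqrt J\rceil$. Merge corresponding sources along each row and corresponding sinks along each column. No two edges are merged. A source of row $a$ and a sink of column $b$ have common internal neighbors only in the copy at $(a,b)$. Every open pair therefore keeps exactly its former paths. ∎

**Lemma 3.3.** *Let $P$ and $Q$ be disjoint sets, not both empty. There is a design with internal nodes $P\cup Q$ and $O(|P|+|Q|)$ terminals that rejects the pattern equal to $\mathsf e$ on $P$ and $\mathsf m$ on $Q$, and accepts all other patterns.*

**Proof.** List the nodes as $v_1,\dots,v_d$, with those of $P$ first. Create a source $s$ if $P\ne\emptyset$ and a sink $t$ if $Q\neq\emptyset$. Give each node $v$ a *key edge*, namely $(s,v)$ if $v\in P$ and $(v,t)$ if $v\in Q$.

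For each $i<d$, choose a source-sink pair as follows:

- if $v_i,v_{i+1}\in P$, take $s$ and a new sink;
- if $v_i,v_{i+1}\in Q$, take a new source and $t$;
- if $v_i\in P$ and $v_{i+1}\in Q$, take $(s,t)$.

Join this pair through $v_i$ and through $v_{i+1}$, and declare it open. It is joined by no other path. This is clear when one terminal is new. In the third case, the internal neighbors of $s$ are $P\cup\{v_{i+1}\}$ and those of $t$ are $Q\cup\{v_i\}$. Each of the two paths contains the key edge of its internal node.

Next give every node $v$ a private source $s_v$ and a private sink $t_v$, with edges $(s_v,v)$ and $(v,t_v)$. Open the pair $(s',t_v)$ for each non-key edge $(s',v)$, and the pair $(s_v,t')$ for each non-key edge $(v,t')$. These pairs fix all non-key edges and involve no key edge.

Let $\xi_i$ be the unknown on the key edge of $v_i$. What remains of (2) is
$$\alpha_i\xi_i+\beta_i\xi_{i+1}=0,\qquad 1\le i<d,$$
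where $\alpha_i$ and $\beta_i$ are nonzero modules. The solutions form a line spanned by a vector with no zero entry. This line survives (1) exactly when no node of $P$ is measured and no node of $Q$ is excited. ∎

For a pattern $y$ other than $(\mathsf b,\dots,\mathsf b)$, take $P=\{v:y_v=\mathsf e\}$ and $Q=\{v:y_v=\mathsf m\}$. The resulting *clause design of $y$* rejects the patterns $x\le y$ and accepts the others.

**Theorem 3.1.** *Let $\mathcal W$ be a nonempty finite set. A family $\mathcal U\subseteq\{\mathsf e,\mathsf m,\mathsf b\}^{\mathcal W}$ is the family of valid patterns of a DAG with internal nodes $\mathcal W$ if and only if it is nonempty and monotone. The DAG can be chosen with three layers.*

**Proof.** The valid patterns form a monotone family that contains $(\mathsf b,\dots,\mathsf b)$. Conversely, take the union of the clause designs of all $y\notin\mathcal U$. Add through each node a path with new terminals and an open pair, which imposes no condition. By Lemma 3.2, a pattern is rejected if it lies below some $y\notin\mathcal U$ and is accepted otherwise. By monotonicity, the accepted patterns are those of $\mathcal U$. ∎

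**Comment.** This DAG may have exponentially many terminals. The next section gives economical constructions.

## 4 Embedding linear systems into a DAG

**Definition 5.** A *guarded system* on a set of nodes $\mathcal W$ is a homogeneous linear system with integer coefficients, together with a list of *guards*. A guard has the form "$\xi=0$ if $v$ is measured" or "$\xi=0$ if $v$ is excited", where $\xi$ is an unknown and $v\in\mathcal W$. We assume that each unknown occurs in an equation or a guard. The *size* is the number of nonzero coefficients plus the number of guards.

The designs below have additional internal nodes, called *hubs*. Each hub has a *normal state*, either $\mathsf e$ or $\mathsf m$. In the normal state, (1) sets to zero the unknowns on the outgoing edges of an $\mathsf e$-hub and on the incoming edges of an $\mathsf m$-hub. Section 5 shows how the normal states are enforced.

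Our first construction keeps the number of internal nodes small. Although the modules are arbitrary, it reproduces the integer coefficients exactly.

**Theorem 4.1.** *From a guarded system $\Sigma$ on $\mathcal W$ one can construct in polynomial time a design whose internal nodes are $\mathcal W$ and four hubs, with the following property. For all nonzero modules and every pattern with the hubs in their normal states, the solution space of the design is isomorphic to that of $\Sigma$ over $\mathbb R(z)$.*

**Proof.** We first bring $\Sigma$ to a form in which each unknown has a color in $\{1,2,3\}$, and each equation sets to zero a sum of at most three unknowns of different colors.

Give the original unknowns color 1. An equation $\xi+\xi'=0$ defines $-\xi$ in another color, and two such equations copy $\xi$ to any color. An equation $\xi+\xi'+\xi''=0$ then defines the negative of a sum. By repeated doubling, we can form the left side of any original equation with polynomially many new unknowns, each determined by the old ones. A one-term equation sets it to zero.

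Now take $\mathsf e$-hubs $h_1,h_2,h_3$ and an $\mathsf m$-hub $h_0$. Create a sink $t_0$ with in-neighbors $h_1,h_2,h_3$. For each unknown $\xi$ of color $i$, create a sink $t_\xi$ with in-neighbors $h_0$ and $h_i$. We make the invertible change of variables
$$\xi=\frac{G_{t_0h_i}}{G_{t_\xi h_i}}\,\Delta_{t_\xi h_0}.\tag{3}$$

*Equations.* For each equation, create a source $s$ with edges to $h_0$ and to the hubs $h_i$ whose colors occur in it. Open $(s,t_0)$, and open $(s,t_\xi)$ for each term $\xi$. The pair $(s,t_\xi)$ gives $G_{t_\xi h_i}\Delta_{h_is}+\Delta_{t_\xi h_0}G_{h_0s}=0$, which by (3) is
$$G_{t_0h_i}\Delta_{h_is}=-G_{h_0s}\,\xi.\tag{4}$$
This determines $\Delta_{h_is}$. The pair $(s,t_0)$ gives $\sum_iG_{t_0h_i}\Delta_{h_is}=0$. By (4), this is the required equation multiplied by $-G_{h_0s}$.

*Guards.* Consider a guard on an unknown $\xi$ of color $i$ and a node $v$. Create a source $s$ with edges to $h_0,h_i,v$, and a sink $t$ with in-neighbors $h_i,v$. Open $(s,t_\xi)$ and $(s,t)$. The first pair gives (4) again. The second gives
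$$G_{th_i}\Delta_{h_is}+G_{tv}\Delta_{vs}+\Delta_{tv}G_{vs}=0.\tag{5}$$
If the condition of the guard is "$v$ is measured", fix $(v,t)$ by adding a new source $s'$, the edge $(s',v)$ and the open pair $(s',t)$. If it is "$v$ is excited", fix $(s,v)$ by adding a new sink $t'$, the edge $(v,t')$ and the open pair $(s,t')$.

One unknown at $v$ remains in (5), and it occurs in no other equation (2). When the condition holds, (1) sets it to zero, and (4)–(5) give $\xi=0$. Otherwise, (5) only determines it from $\xi$.

Hence all unknowns of the design are determined by the variables (3), and these are subject exactly to $\Sigma$. ∎

This construction spends a terminal on every equation. The next one spends only a pair of terminals, so that each terminal serves many equations. In exchange, it preserves only the positions of the nonzero coefficients.

We use the Beneš network [20]. For $d$ a power of two, this is a layered graph with $O(d\log d)$ vertices and edges, $d$ inputs and $d$ outputs. Any bijection from inputs to outputs is realized by vertex-disjoint paths that cross each layer once, and these paths can be found in polynomial time. Join the outputs in pairs by edges, and call the inputs *pins*. In the resulting graph $\Gamma_d$, any disjoint pairs of pins can be joined by vertex-disjoint paths that avoid all other pins.

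**Theorem 4.2.** *Let $|\mathcal W|\le R\le|\mathcal W|^2$ and $R\ge2$. Let $\Sigma$ be a guarded system of size at most $R$ in which each node of $\mathcal W$ occurs in at most $R/|\mathcal W|$ guards. One can construct in polynomial time a design made of $\mathcal W$ and $O(\sqrt R\log R)$ hubs and terminals, with the following property. For all nonzero modules and every pattern with the hubs in their normal states, its solution space is isomorphic to that of $\Sigma$ with each nonzero coefficient replaced by some nonzero rational function.*

**Proof.** The proof has five steps.

*Step 1: junctions and wires.* A *junction* has at most three *ports*, each carrying an unknown. A sum junction imposes one equation that involves all its ports. A copy junction imposes two-term equations between consecutive ports. A *wire* is a two-term equation between two ports.

Represent each equation of $\Sigma$ by a chain of sum junctions, each unknown by a chain of copy junctions, and each guard by a single guarded port. Wires join consecutive junctions of a chain, and join each unknown to the equations and guards in which it occurs. There are $O(R)$ junctions, and every port lies on exactly one wire.

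Whatever nonzero coefficients are used, eliminating the added unknowns returns $\Sigma$ with nonzero coefficients in the original positions. This remains true when a wire is replaced by a longer chain of two-term equations.

*Step 2: the common structure.* Choose a power of two $q=\Theta(\sqrt R)$ such that $q\ge\max(16,3\sqrt R)$ and $q\lfloor q/12\rfloor$ is at least the number of junctions. Split $\mathcal W$ into classes $U_1,\dots,U_{q/4}$ of at most $4|\mathcal W|/q+1$ nodes. Each class occurs in at most $4R/q+\sqrt R\le q$ guards.

In $\Gamma=\Gamma_{4q}$, reserve distinct pins $\pi_1,\dots,\pi_{2q}$ and $\rho_1,\dots,\rho_{q/4}$, and $\lfloor q/12\rfloor$ further triples of pins. Each vertex $a$ of $\Gamma$ gives an $\mathsf e$-hub $a^{\mathsf e}$ and an $\mathsf m$-hub $a^{\mathsf m}$. Create the following terminals.

- For $1\le j\le 2q$, a source $s_j$ with an edge to $\pi_j^{\mathsf m}$, and a sink $t_j$ with an edge from $\pi_j^{\mathsf e}$. We call $s_j$ *column* $j$ and $t_j$ *row* $j$. Those with $j\le q$ are *plain*.
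- For each edge $\{a,b\}$ of $\Gamma$, a sink with in-neighbors $a^{\mathsf e},b^{\mathsf e}$, and a source with out-neighbors $a^{\mathsf m},b^{\mathsf m}$.
- For each reserved triple $(a,b,c)$, three sinks with in-neighbor sets $\{a^{\mathsf e},b^{\mathsf e},c^{\mathsf e}\}$, $\{a^{\mathsf e},b^{\mathsf e}\}$ and $\{b^{\mathsf e},c^{\mathsf e}\}$.
- For each class $U_l$, a sink $\lambda_l$ with in-neighbors $U_l\cup\{\rho_l^{\mathsf e}\}$, and a source $\mu_l$ with out-neighbors $U_l\cup\{\rho_l^{\mathsf m}\}$.
- For each position $f$ within a class, a source $s'_f$ and a sink $t'_f$, both adjacent to the $f$th node of every class that has one.

Whenever $U_l$ has an $f$th node, open $(s'_f,\lambda_l)$ and $(\mu_l,t'_f)$. These pairs are joined by single paths, and they fix all edges created so far at nodes of $\mathcal W$. The number of hubs and terminals is $O(q\log q+|\mathcal W|/q)=O(\sqrt R\log R)$. No further node will be added.

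To *use a vertex $a$ in column $j$* means to add the edge $(s_j,a^{\mathsf e})$. To *use it in row $i$* means to add the edge $(a^{\mathsf m},t_i)$. The unknowns on these edges are the only unknowns at hubs that (1) does not set to zero.

*Step 3: placing the ports.* Assign each junction to its own combination of a plain column $j$ and a triple. For a junction with $d$ ports, use the first $d$ pins of that triple in column $j$. For a sum junction, open the pair formed by $s_j$ and the first sink of the triple. For a copy junction, open the pairs formed by $s_j$ and the first $d-1$ of the other two sinks.

Assign the "measured" guards of each class $U_l$ to distinct non-plain columns. For a guard on $v$ in column $j$, add the edge $(s_j,v)$, use $\rho_l$ in column $j$, and open $(s_j,\lambda_l)$. Assign the "excited" guards of each class to distinct non-plain rows. For a guard on $v$ in row $i$, add the edge $(v,t_i)$, use $\rho_l$ in row $i$, and open $(\mu_l,t_i)$. In both cases, $\rho_l$ is the port of the guard.

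*Step 4: routing the wires.* To *cross the cell $(i,j)$* means to use $\pi_i$ in column $j$, use $\pi_j$ in row $i$, and open $(s_j,t_i)$.

A wire end at the pin $\rho_l$ of row $q+i$ first crosses to the plain column $j\equiv i+l\pmod q$. These cells are distinct, and each plain column receives at most $q/4$ ends. All wire ends now lie in columns, with at most $q/2$ in each.

A wire whose ends lie in different columns $j$ and $j'$ shares a column with fewer than $q$ other wires. We can therefore greedily assign it a plain row $i$ that is assigned to none of those wires. It crosses the cells $(i,j)$ and $(i,j')$.

No cell is crossed twice. Hence, in each row and column, the pins that remain to be connected form disjoint pairs. Join them by disjoint paths of $\Gamma$, and use the vertices of these paths in that row or column. For each edge of such a path, open the pair formed by the column and the sink of the edge, or by the source of the edge and the row.

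*Step 5: checking the equations.* The pair for an edge of $\Gamma$ gives a two-term equation between the unknowns of its two vertices. The pairs for a triple give the equations of the junction, since the paths avoid unused pins.

The pair for a guard is joined only through its hub and its node $v$, because a row or column has at most one guard from each class. One edge at $v$ on that path is fixed. The unknown on the other is set to zero by (1) exactly when the condition of the guard holds.

Finally, no crossed cell has both a non-plain row and a non-plain column. Its pair $(s_j,t_i)$ is therefore joined through no node of $\mathcal W$. It is joined exactly through $\pi_i^{\mathsf e}$ and $\pi_j^{\mathsf m}$, and gives a two-term equation between their unknowns. In particular, the unknown at $v$ belonging to a guard occurs in no other equation (2).

All coefficients are nonzero modules. The system of the design is thus that of Step 1, with lengthened wires. ∎

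## 5 The complexity of finding a minimal EMP

We first encode Boolean variables by patterns. Fix integers $0\le k<g$. A *codeword* is a pattern on $g$ nodes with exactly $k$ letters $\mathsf b$. There are $Z=\binom gk2^{g-k}$ codewords. Put $r=\lfloor\log_2Z\rfloor$ and fix a map $\psi$ from the codewords onto $\{0,1\}^r$.

We use two choices. The first is $(g,k)=(1,0)$, for which $r=1$. The second is $k=g/3$ with $g$ a multiple of 3. Then $Z$ is the largest term in the binomial expansion of $(1+2)^g$, so that
$$Z\ge\frac{3^g}{g+1},\qquad \lim_{g\to\infty}\frac rg=\log_23.\tag{6}$$
Constants in $O(\cdot)$ may depend on $g$.

Given $N$ variables, let $\mathcal W$ consist of $J=\lceil N/r\rceil$ *blocks* of $g$ nodes. A pattern is *tight* if every block carries a codeword and every hub is in its normal state. Applying $\psi$ to the blocks of a tight pattern $x$, and dropping surplus bits, gives an assignment $u(x)\in\{0,1\}^N$. Every assignment arises in this way.

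**Lemma 5.1.** *For any set of $H$ hubs, there is a design with $O(\sqrt J+H)$ terminals that accepts the patterns in which every block has at least $k$ letters $\mathsf b$, every $\mathsf e$-hub is excited and every $\mathsf m$-hub is measured. It rejects all other patterns. Among the patterns with $|x|\le kJ$, it accepts exactly the tight ones.*

**Proof.** On one block, take the union of the clause designs of all patterns with fewer than $k$ letters $\mathsf b$. Combine $J$ copies by Lemma 3.2(ii). For each hub, add the one-node design of Lemma 3.3 that rejects the state opposite to its normal one. If an accepted pattern has $|x|\le kJ$, then each block has exactly $k$ letters $\mathsf b$ and no hub has one. ∎

We call this design the *frame*. To *guard an unknown by the codeword $c$ on block $j$* means to give it the guards "$v$ is measured" for $c_v=\mathsf e$ and "$v$ is excited" for $c_v=\mathsf m$, where $v$ ranges over the block. The unknown is then set to zero unless $x\le c$ on that block. For a tight pattern, this inequality means that the block carries $c$.

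We can now prove the main result.

**Theorem 5.1.** *With respect to the number $p$ of internal nodes, the optimal base for computing a minimal EMP of a three-layer DAG is exactly $3^\sigma$. The optimal base for deciding whether $\nu^*=n$ is exactly $2^\sigma$. Both statements also hold for the class of all networks when validity is replaced by local validity.*

**Proof.** By Lemma 3.1, it suffices to prove the lower bounds for three-layer DAGs and the upper bounds for local validity.

*Part 1: lower bounds.* Take an instance $A_0,\dots,A_N$ of Rank-SAT. For each column index $a$, block $j$ and codeword $c$, introduce an unknown $\xi_{a,j,c}$ guarded by $c$ on block $j$. Introduce also unknowns $\xi_a$, with the equations
$$\xi_a=\sum_c\xi_{a,j,c}\qquad\text{for all }a,j.\tag{7}$$
If $u_i$ is encoded in block $j$, let $\eta_{i,a}$ denote the sum of the $\xi_{a,j,c}$ over the codewords $c$ that encode $u_i=1$. Writing $\xi=(\xi_a)_a$ and $\eta_i=(\eta_{i,a})_a$, add the equations
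$$A_0\xi+\sum_iA_i\eta_i=0.\tag{8}$$

For a tight pattern $x$, the guards leave one term on the right of each equation (7). Hence $\eta_i=u_i(x)\xi$, and the solution space is isomorphic to the kernel of $A(u(x))$.

Apply Theorem 4.1 and take the union with the frame. By Lemmas 3.2 and 5.1, the resulting DAG has $\nu^*\le n+kJ$ if and only if the Rank-SAT instance has a solution. It is constructed in polynomial time, and $p=gJ+4$.

An algorithm with base $\gamma$ therefore gives $\sigma\le(g/r)\log_2\gamma$. For $k=g/3$ and $g\to\infty$, this yields $\gamma\ge3^\sigma$ by (6). For $(g,k)=(1,0)$, the question is whether $\nu^*=n$, and we obtain $\gamma\ge2^\sigma$.

*Part 2: upper bounds.* Take any network, and let $\hat T$ be the adjugate of $I-G$. By Proposition 2.2, an EMP is locally valid exactly when the linear map $\Delta\mapsto C\hat T\Delta\hat TB$ has a minor of order $|\mathcal E|$ that is a nonzero polynomial in the modules. These minors have degree at most $2n^3$.

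Draw the module values independently and uniformly from $\{1,\dots,20n^34^n\}$. A nonzero polynomial of degree $d$ vanishes at such a point with probability at most $d/(20n^34^n)$ [21]. With probability at least $9/10$, the resulting integer matrix $\hat T$ therefore gives the right answer for all $4^n$ EMPs at once.

Split the internal nodes into $\lceil p/g\rceil$ groups of at most $g$ nodes. For each group, fix a map from the words of $r'=\lceil g\log_23\rceil$ bits onto its patterns. Let $u$ collect all these bits. The indicators $b_i(u)$ of $i\in\mathcal B$ and $c_j(u)$ of $j\in\mathcal C$ are multilinear integer polynomials in at most $r'$ bits. The number $d(u)$ of letters $\mathsf b$ is a sum of such polynomials.

For $0\le K\le p$, consider the following system in $\Delta$ and $\xi_K,\dots,\xi_p$:
$$c_j(u)b_i(u)\,[\hat T\Delta\hat T]_{ji}=0\qquad(i,j\in\mathcal V),$$
$$\xi_l=(l-d(u))\,\xi_{l-1}\quad(K<l\le p),\qquad \xi_p=0.$$
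It has only the zero solution exactly when $u$ encodes a locally valid pattern with $d(u)\le K$. By Lemma 2.1, this gives a Rank-SAT instance of polynomial length with $r'\lceil p/g\rceil$ variables.

Trying all $K$, and then fixing the bits one at a time, finds a minimal EMP with polynomially many calls to a Rank-SAT algorithm. The error of each call is reduced by repetition. Since $r'/g\to\log_23$, the optimal base is at most $3^\sigma$. To decide whether $\nu^*=n$, one bit per internal node suffices, which gives $2^\sigma$. ∎

**Corollary 5.1.** *Under Weak SETH, for no $\varepsilon>0$ does a deterministic algorithm compute a minimal EMP of every three-layer DAG in time $(3-\varepsilon)^pn^{O(1)}$. Under its randomized version, the same holds for bounded-error algorithms.*

**Proof.** The reductions of Lemma 2.1 and of Part 1 are deterministic. For large $g$, they turn such an algorithm into one for CNF satisfiability with a base below 2. ∎

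**Comment.** Theorem 5.1 shows that a hypothesis on satisfiability cannot be avoided: on three-layer DAGs, the optimal base is 3 if and only if $\sigma=1$. It also shows that, for local validity, long paths and feedback loops do not increase the base.

The DAGs of Part 1 have many terminals, so they do not exclude a running time such as $2^n$. The next theorem addresses this.

A *branching program* is a DAG with a start vertex and two final vertices, accept and reject. Every non-final vertex is labeled by a variable and has two outgoing arcs, one for each value. An assignment is accepted if the path that it selects ends at accept. The size is the number of vertices. A formula with $L$ leaves over AND, OR and NOT has a branching program of size at most $L+2$.

**Theorem 5.2.** *Suppose that a minimal EMP of every $n$-node three-layer DAG can be computed in time $O(\gamma^n)$ for some $\gamma<3$. Then there is an $\eta>0$ such that, for every $\delta>0$, satisfiability of branching programs with $N$ variables and size at most $N^{2-\delta}$ can be decided in time $O(2^{(1-\eta)N})$. The same conclusion follows if $\nu^*=n$ can be decided on these DAGs in time $O(\gamma^n)$ for some $\gamma<2$. Both statements hold for deterministic and for bounded-error algorithms.*

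**Proof.** We may assume $\gamma>1$ and $\delta<1$. For the first statement, take $k=g/3$ with $g$ so large that $(g/r)\log_2\gamma<1$. For the second, take $(g,k)=(1,0)$. Define $\eta$ by $(g/r)\log_2\gamma=1-2\eta$.

At most $N^{1-\delta/2}$ variables label more than $N^{1-\delta/2}$ vertices. Enumerate their values, bypass their vertices, and delete the unreachable vertices. This gives $2^{o(N)}$ programs, still regarded as having $N$ variables, in which each variable labels at most $N^{1-\delta/2}$ vertices. A program that has lost a final vertex is decided immediately.

For each remaining program, introduce an unknown $\xi_a$ for every vertex $a$. If $a$ is not final, introduce also an unknown $\xi_{a,c}$ for every codeword $c$, guarded by $c$ on the block that encodes the label of $a$. Write $(a,c)\to a'$ if the value encoded by $c$ leads from $a$ to $a'$. Impose
$$\xi_a=\sum_c\xi_{a,c}\quad(a\text{ not final}),\qquad \xi_{a'}=\sum_{(a,c)\to a'}\xi_{a,c}\quad(a'\ne\text{start}),\qquad \xi_{\rm accept}=0.\tag{9}$$

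Let $x$ be tight, and replace the coefficients in (9) by arbitrary nonzero ones. The guards leave exactly one unknown $\xi_{a,c}$ at each non-final vertex. In topological order, the first two groups of equations determine all unknowns from $\xi_{\rm start}$. They make $\xi_a$ a nonzero multiple of $\xi_{\rm start}$ on the path selected by $u(x)$, and zero elsewhere. No cancellation occurs, because each sum has at most one nonzero term. Hence the system has only the zero solution exactly when $u(x)$ is accepted.

The system has size $O(N^{2-\delta})$, each node occurs in $O(N^{1-\delta/2})$ guards, and $|\mathcal W|=\Theta(N)$. For large $N$, Theorem 4.2 applies with $R=\Theta(N^{2-\delta/2})$. Its union with the frame gives a DAG with
$$n=gJ+O(N^{1-\delta/4}\log N)=(g/r)N+o(N)$$
nodes. This DAG has $\nu^*\le n+kJ$ if and only if the program accepts some assignment. The total running time is $2^{(1-2\eta)N+o(N)}$. ∎

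**Comment.** We know of no such algorithm for branching programs. The size $N^{2-\delta}$ is close to the $O(N^2)$ bits that describe a digraph with $O(N)$ nodes.

In both reductions, every pattern with $|x|\le kJ$ is either accepted or rejected. The lower bounds therefore also hold when identifiability is required for all nonzero modules, as in [3].

Our last result needs no hypothesis. A *rule* for a network is a statement of the form "some node of $X$ is excited or some node of $Y$ is measured" that holds for all valid EMPs. The conditions of Proposition 2.1, and the conditions on dources and dinks in [8], are collections of rules. A failed validity test on $(\mathcal B,\mathcal C)$ gives the rule with $X=\mathcal V\setminus\mathcal B$ and $Y=\mathcal V\setminus\mathcal C$, which discards all EMPs contained in the tested one.

**Theorem 5.3.** *For every $\varepsilon\in(0,1)$ there are three-layer DAGs, with arbitrarily large $n$, for which any set of rules that excludes all EMPs of cardinality below $\nu^*$ has at least $(3-\varepsilon)^n$ members.*

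**Proof.** Take $k=g/3$ and $J$ blocks. Consider the system $\xi=\sum_c\xi_{j,c}$ for $1\le j\le J$, with $\xi_{j,c}$ guarded by $c$ on block $j$. Apply Theorem 4.2 with $R=\Theta(J)$ and add the frame. Then $n=gJ+o(J)$.

For a tight pattern, each sum keeps one term, so there is a nonzero solution whatever the nonzero coefficients are. By Lemma 5.1, $\nu^*>n+kJ$. All $Z^J$ tight patterns must therefore be excluded.

Now take the union of the EMPs of two different tight patterns. Its hubs are in their normal states, and the frame accepts it. Some block has more than $k$ letters $\mathsf b$, so all terms of that block vanish and $\xi=0$. Every other sum keeps at most one term, which then vanishes too. The union is thus valid.

A rule violated by two EMPs is also violated by their union. Each rule therefore excludes at most one tight pattern. By (6), $Z^J\ge(3-\varepsilon)^n$ when first $g$ and then $J$ are chosen large enough. ∎

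## 6 A tutorial example

We illustrate Lemma 3.3 with $P=\{1\}$ and $Q=\{2\}$. The design consists of the PPN with paths $s\to1\to t$ and $s\to2\to t$, and of the private paths $s_1\to1\to t_1$ and $s_2\to2\to t_2$. The key edges are $(s,1)$ and $(2,t)$. The table lists the source-sink pairs.

| | $t$ | $t_1$ | $t_2$ |
|---|---|---|---|
| $s$ | open, two paths | direct edge | open, one path |
| $s_1$ | open, one path | open, one path | direct edge |
| $s_2$ | direct edge | direct edge | open, one path |

Under any pattern, the four open pairs with one path identify the six non-key modules at nodes 1 and 2. The direct edges $(s,t_1)$ and $(s_2,t)$ prevent the key modules from being identified in the same way. The only remaining relation is
$$T_{ts}=G_{t1}G_{1s}+G_{t2}G_{2s}.$$

If node 1 is measured, then $G_{1s}$ is known and this relation gives $G_{t2}$. If node 2 is excited, then $G_{t2}$ is known and it gives $G_{1s}$. In both cases the direct modules follow by subtraction.

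For the pattern $(\mathsf e,\mathsf m)$, every multiple of the perturbation
$$\Delta_{1s}=G_{2s},\quad \Delta_{t2}=-G_{t1},\quad \Delta_{t_1s}=-G_{t_11}G_{2s},\quad \Delta_{ts_2}=G_{t1}G_{2s_2}$$
leaves $M$ unchanged. Exactly eight of the nine patterns are therefore valid, and the network expresses the clause "node 1 is measured or node 2 is excited".

## 7 Conclusion

We have given a precise form to the suggestion of [10] that minimal EMPs require exhaustive search. On three-layer DAGs, and on all networks under local identifiability, a randomized algorithm can lower the base 3 in the number of internal nodes if and only if one can lower the base 2 for Rank-SAT. Such an algorithm would refute randomized Weak SETH. Lowering the base in the total number of nodes would give faster satisfiability algorithms for branching programs of nearly quadratic size.

These are worst-case results, and they support synthesis methods such as [9,10] that give up minimality in exchange for speed. Two questions are not settled here. We give no upper bound for generic global identifiability beyond three layers. Also, the DAGs of Theorem 5.2 have superlinearly many edges, so that theorem does not exclude algorithms on sparse networks that are much faster in terms of $n$.

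## References

[1] P. M. J. Van den Hof, A. Dankers, P. S. C. Heuberger and X. Bombois. Identification of dynamic models in complex networks with prediction error methods: basic methods for consistent module estimates. *Automatica*, 49(10):2994–3006, 2013.

[2] J. M. Hendrickx, M. Gevers and A. S. Bazanella. Identifiability of dynamical networks with partial node measurements. *IEEE Trans. Automatic Control*, 64(6):2240–2253, 2019.

[3] H. J. van Waarde, P. Tesi and M. K. Camlibel. Necessary and sufficient topological conditions for identifiability of dynamical networks. *IEEE Trans. Automatic Control*, 65(11):4525–4537, 2020.

[4] X. Cheng, S. Shi and P. M. J. Van den Hof. Allocation of excitation signals for generic identifiability of linear dynamic networks. *IEEE Trans. Automatic Control*, 67(2):692–705, 2022.

[5] A. S. Bazanella, M. Gevers and J. M. Hendrickx. Network identification with partial excitation and measurement. *Proc. 58th IEEE CDC*, 5500–5506, 2019.

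[6] E. Mapurunga, M. Gevers and A. S. Bazanella. Necessary and sufficient conditions for the identifiability of isolated loops. *IEEE Control Systems Letters*, 6, 2022.

[7] E. Mapurunga, M. Gevers and A. S. Bazanella. Extending identifiability results from isolated networks to embedded networks. *Proc. 63rd IEEE CDC*, 3147–3152, 2024.

[8] E. Mapurunga, M. Gevers and A. S. Bazanella. Identifiability of dynamical networks: the essential role of dources and dinks. *IEEE Trans. Automatic Control*, 69(2):1303–1308, 2024.

[9] X. Cheng, S. Shi, I. Lestas and P. M. J. Van den Hof. Identifiability in dynamic acyclic networks with partial excitation and measurement. *IEEE Trans. Automatic Control*, 2305–2320, 2025.

[10] E. Mapurunga, M. Gevers and A. S. Bazanella. A graph decomposition approach for the synthesis of EMPs in directed acyclic networks. arXiv preprint, October 2026.

[11] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Computer and System Sciences*, 62(2):367–375, 2001.

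[12] M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh and M. Wahlström. On problems as hard as CNF-SAT. *ACM Trans. Algorithms*, 12(3):41, 2016.

[13] OpenAI. The exponential time hypothesis is false. Preprint, github.com/openai/math, October 2026.

[14] M. Kundu, F. Panolan, S. Saurabh, J. Xue and M. Zehavi. After ETH: foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.

[15] A. Legat and J. M. Hendrickx. Local network identifiability with partial excitation and measurement. *Proc. 59th IEEE CDC*, 4342–4347, 2020.

[16] A. Hansson. Generic local identifiability does not imply generic global identifiability in linear dynamic networks. arXiv:2610.18228, 2026.

[17] A. Legat and J. M. Hendrickx. Combinatorial characterization for global identifiability of separable networks with partial excitation and measurement. *Proc. 62nd IEEE CDC*, 2471–2476, 2023.

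[18] L. G. Valiant. Completeness classes in algebra. *Proc. 11th ACM STOC*, 249–261, 1979.

[19] M. Karchmer and A. Wigderson. On span programs. *Proc. 8th Structure in Complexity Theory Conference*, 102–111, 1993.

[20] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965. For the vertex-disjoint form, see F. T. Leighton, *Introduction to Parallel Algorithms and Architectures*, Section 3.2, Morgan Kaufmann, 1992.

[21] J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM*, 27(4):701–717, 1980.
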